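# Lower Bounds for Sketching the Ulam Distance: No Fixed Power of log d Suffices for All Constant Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for every small fixed $\varepsilon$ and large $d$, a sketch or one-way protocol that approximates the Ulam distance between permutations of $[d]$ within a factor $1+\varepsilon$ needs $(\log d)^{\Omega(\log 1/\varepsilon)}$ bits. For every constant approximation, it needs $\Omega(\log d)$ bits. The previous bound was $\Omega(\log d/\log\log d)$, due to Andoni, Jayram and Pătraşcu, who conjectured it to be nearly tight. We also give a sketch of size $(\log d)^{O(\log 1/\varepsilon)}$ with additive error $\varepsilon d$. For additive error, the optimal exponent is therefore $\Theta(\log 1/\varepsilon)$.

The lower bounds apply a Poincaré-type inequality to the square root of the receiver's posterior density. The upper bound solves a dynamic program on a tree by nonadaptive sampling, with geometrically decreasing error.

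## 1 Introduction

The Ulam distance between two permutations of $[d]$, written as strings, is $\mathrm{ul}(P,Q)=d-\mathrm{LCS}(P,Q)$. It is the number of symbols that must be moved to turn one into the other. When Alice holds $P$ and Bob holds $Q$, they may estimate it in three increasingly restrictive ways:

**interaction:** the players exchange any number of messages;

**one-way communication:** Alice sends one message, and Bob answers;

**sketching:** each player sends one message to a referee, who answers.

**Communication complexity.** Charikar and Krauthgamer [CK06] obtained constant-size sketches with approximation $O(\log d)$. Andoni, Indyk and Krauthgamer [AIK09] reached a certain constant approximation with $O(\log^6 d)$ bits. Building on [AK10], Andoni, Jayram and Pătraşcu [AJP10] proved that every constant approximation costs $\Omega(\log d/\log\log d)$ bits, even with interaction. They conjectured that this is tight up to doubly logarithmic factors. We know of no stronger published bound for the Ulam distance in any of the three models.

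We prove three results.

1. For every fixed $k$, one-way protocols with approximation $1+12^{-k}/10$ need $\Omega_k(\log^k d)$ bits, already at distances $\Omega_k(d)$ (Theorem 4.2). Letting $k$ grow also rules out $(1+\varepsilon)$-approximate sketches of size $\mathrm{poly}(\log d,1/\varepsilon)$.
2. For every fixed $\alpha$, one-way protocols with approximation $\alpha$ need $\Omega_\alpha(\log d)$ bits (Theorem 4.1).
3. For small fixed $\varepsilon$ and large $d$, the sketching and one-way complexities of estimation within $\pm\varepsilon d$ are $(\log d)^{\Theta(\log 1/\varepsilon)}$ (Corollary 5.1).

Thus, for sketches, the bound of [AJP10] can be raised to any power of $\log d$ by taking the approximation to be a constant close enough to 1. Their conjecture does not specify the constant. It is false if read as a claim about sketches at every constant approximation. We do not refute it for large constants or for interactive protocols. Our upper bound gives no multiplicative guarantee at distances $o(d)$.

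**Sublinear algorithms.** Saks and Seshadhri [SS17] estimate the longest increasing subsequence within $\pm\varepsilon d$ using $(1/\varepsilon)^{O(1/\varepsilon)}\log^{O(1)}d$ adaptive queries. Interacting players can simulate a query with $O(\log d)$ bits. Our first result is therefore out of reach of any method that also applies to interaction, including the direct sum theorem of [AJP10].

The closest work to ours is by Newman and Varma [NV21], who proved that nonadaptive algorithms need $(\log d)^{\Omega(\log 1/\varepsilon)}$ queries. Our construction in Section 4.2 adapts theirs, and our count of visible scales follows the idea used in [BCLW19, NV21]. Their theorem does not bound communication, since a message can be any function of the whole input.

**Technical contribution.** As in [AK10], Alice receives a random string, and Bob receives a noisy copy with permuted positions. Consider the density of the noisy string given an $s$-bit message. At noise rate about $\gamma$, its *square root* has average degree $O(s/\gamma)$. The square root therefore behaves like a superposition of small query sets, all chosen in advance. Squaring produces unions of two such sets, so we build instances that fool these unions. Square roots of transcript distributions are central to [BJKS04, AJP10]. Here the square root is taken on the input space.

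For the upper bound, we reduce the problem to a recursion on a random quadtree and repeatedly improve an approximate solution. This is inspired by the boosting in [SS17] and by Goldberg and Chen's expansion for optimal stopping [GC18], whose error after $h$ rounds is $O(1/h)$. To match the lower bound we need error $2^{-\Omega(h)}$, which Lemma 5.3 provides.

**Organization.** Section 2 fixes notation. Section 3 proves the general lower bound, and Section 4 applies it. Section 5 gives the sketch. Appendix A extends the lower bounds to edit distance with substitutions.

## 2 Preliminaries

Protocols use public coins and err with probability at most $1/3$. Following [AJP10], $\mathrm{DTEP}(\alpha,R)$ is the problem of distinguishing $\mathrm{ul}\le R$ from $\mathrm{ul}>\alpha R$. For a permutation $\pi$ of $[N]$, let $\mathrm{lis}(\pi)$ be the length of its longest increasing subsequence, and let $\mathrm{loss}(\pi)=1-\mathrm{lis}(\pi)/N$.

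### 2.1 Degree and Entropy

**Notation.** Norms and densities on $\Sigma^N$ refer to the uniform measure, and $\|\cdot\|$ is the $L_2$ norm. The string $x^i$ is $x$ with coordinate $i$ resampled.

Every $g:\Sigma^N\to\mathbb R$ has an orthogonal decomposition $g=\sum_{S\subseteq[N]}g_S$, in which $g_S$ depends only on the coordinates in $S$, and

$$\mathcal E(g):=\tfrac12\sum_i\mathbb E\,(g(x)-g(x^i))^2=\sum_S|S|\,\|g_S\|^2 .$$

See [OD14, Chapter 8]. Let $T_t$ be the noise operator that resamples each coordinate independently with probability $1-e^{-t}$. The following fact is standard (compare [DS96]).

**Lemma 2.1.** *Every density $f$ satisfies $\int_0^\infty\mathcal E(\sqrt{T_tf})\,dt\le\frac14\,\mathbb E[f\ln f]$.*

*Proof.* Write $f_t=T_tf$, which is positive for $t>0$. Then

$$-\frac{d}{dt}\mathbb E[f_t\ln f_t]=\tfrac12\sum_i\mathbb E\big[(f_t(x)-f_t(x^i))(\ln f_t(x)-\ln f_t(x^i))\big].$$

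Since $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$, this is at least $4\mathcal E(\sqrt{f_t})$. Integrate, and use $\mathbb E[f_t\ln f_t]\ge0$. ∎

## 3 One-Way Lower Bounds via a Poincaré-type Inequality

**Definition 3.1.** A *hiding family* has a finite index set $\mathcal J$. For each $J\in\mathcal J$, it specifies two distributions $\mu_J^0,\mu_J^1$ on permutations of $[N]$, and a collection of subsets of $[N]$ called *$J$-blind*. We require:

- **(H1)** If $S,S'$ are $J$-blind, then the restriction of $\pi$ to $S\cup S'$ has the same law under $\mu_J^0$ and $\mu_J^1$.
- **(H2)** Each $S\subseteq[N]$ fails to be $J$-blind for at most $|S|$ indices $J$.

Let $\Pi_Jg$ be the sum of $g_S$ over the $J$-blind sets $S$. By orthogonality, (H2) gives the Poincaré-type inequality

$$\sum_{J\in\mathcal J}\|g-\Pi_Jg\|^2\le\mathcal E(g).\tag{3.1}$$

Given $\gamma\in(0,1)$, generate inputs as follows. Choose $b\in\{0,1\}$, $J\in\mathcal J$, $t\in[0,\gamma]$ and $X\in\Sigma^N$ uniformly and independently. Obtain $Z$ from $X$ by resampling each coordinate with probability $1-e^{-t}$. Draw $\pi\sim\mu_J^b$, and define $Y$ by $Y_{\pi(i)}=Z_i$.

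**Theorem 3.1.** *Suppose that Alice holds $X$ and sends $s$ bits, and that Bob holds $(Y,J,t)$ and guesses $b$ with probability at least $0.6$. Then $s\ge\gamma|\mathcal J|/25$.*

*Proof.* By averaging, we may fix the coins. Let $f$ be the density of $X$ given the message. If the message has probability $p$, then $\mathbb E[f\ln f]=\ln(1/p)$. The average of this quantity over messages is at most $s$. Put $g=\sqrt{T_tf}$, so that $\|g\|=1$. Lemma 2.1 and (3.1) give

$$\mathbb E_{\text{message},\,t,\,J}\ \|g-\Pi_Jg\|^2\le\frac{s}{4\gamma|\mathcal J|}.\tag{3.2}$$

Fix the message, $t$ and $J$, which are jointly independent of $b$. The density of $Z$ is $g^2$. Given $b$, the density of $Y$ is therefore

$$D_b(y)=\mathbb E_{\pi\sim\mu_J^b}\ g^2(y\circ\pi).$$

The function $(\Pi_Jg)^2$ is a sum of products $g_Sg_{S'}$ with $S,S'$ blind. The value of such a product at $y\circ\pi$ depends on $\pi$ only through its restriction to $S\cup S'$. By (H1), replacing $g^2$ by $(\Pi_Jg)^2$ in the formula for $D_b$ gives a function that does not depend on $b$.

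This replacement changes $D_b$ in $L_1$ by at most

$$\|g^2-(\Pi_Jg)^2\|_1\le\|g-\Pi_Jg\|\,\|g+\Pi_Jg\|\le2\|g-\Pi_Jg\|.$$

Hence $D_0$ and $D_1$ have total variation distance at most $2\|g-\Pi_Jg\|$. By (3.2), the average distance is at most $\sqrt{s/(\gamma|\mathcal J|)}$. Success probability $0.6$ requires it to be at least $1/5$. ∎

**Corollary 3.1.** *Suppose that, for every $J$,*

$$\Pr_{\mu_J^0}[\mathrm{loss}\le a]\ge0.97\qquad\text{and}\qquad\Pr_{\mu_J^1}[\mathrm{loss}\ge a']\ge0.97 .$$

*Let $400\gamma<a'-a$ and $d\ge2\lceil N/\gamma\rceil$. Then a one-way protocol that distinguishes $\mathrm{ul}\le(a+200\gamma)N$ from $\mathrm{ul}\ge(a'-200\gamma)N$ on permutations of $[d]$ needs $\gamma|\mathcal J|/25$ bits.*

*Proof.* Take $|\Sigma|=\lceil N/\gamma\rceil$. For $x\in\Sigma^N$, let $x^\circ$ be the subsequence of symbols that occur exactly once. Form a permutation $\Phi(x)$ by writing $x^\circ$, then a fixed separator of $d-|\Sigma|$ new symbols, and then the rest of $\Sigma$ in sorted order.

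The separator has length at least $|\Sigma|$, so some longest common subsequence of $\Phi(X)$ and $\Phi(Y)$ contains it. Writing $X^\circ\cup Y^\circ$ for the set of symbols in either string, we get

$$\mathrm{ul}(\Phi(X),\Phi(Y))=|X^\circ\cup Y^\circ|-\mathrm{LCS}(X^\circ,Y^\circ).$$

Call $i$ *clean* if $Z_i=X_i$ and this symbol occurs at no other index of $X$ or $Z$. The number $K$ of unclean indices has mean at most $N(\gamma+2N/|\Sigma|)\le3\gamma N$. So $K\le100\gamma N$ with probability at least $0.97$.

The first term above is within $K$ of $N$, and the second is within $K$ of $\mathrm{lis}(\pi)$. Running the protocol on $\Phi(X),\Phi(Y)$ therefore recovers $b$ with probability at least $0.94\cdot\frac23>0.6$. ∎

## 4 Applications to the Ulam Distance

### 4.1 Every Constant Approximation

**Lemma 4.1.** *Let $m$ be even and $q=m^{2m}$. There are distributions $\nu^0,\nu^1$ on permutations of $[q]$ whose restrictions to any two positions have the same law. The expected loss under $\nu^0$ is at most $2/m$, and the loss under $\nu^1$ is always at least $1/2$.*

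*Proof.* View $[q]$ as the leaves of an ordered tree of depth $m$ and arity $m^2$. Index the children of each node by $\mathbb Z_{m^2}$. For $z\in\{0,1\}^m$, draw an independent uniform sign $\sigma$ at every internal node. At a node of level $i\in[m]$, permute the child subtrees by

$$c\mapsto c+\sigma\quad\text{if }z_i=0,\qquad\qquad c\mapsto c+(-1)^c\sigma\quad\text{if }z_i=1.$$

In both cases a fixed child moves by a uniform sign. So the joint law of the images of two leaves depends only on $z_i$, where $i$ is the level at which their paths split.

For $\nu^0$, let $z$ be all ones with probability $1/m$, and all zeros otherwise. For $\nu^1$, let $z$ be a uniformly random unit vector. Each $z_i$ has the same law in both cases, which proves the first claim.

If $z=0$, delete at every node the child that wraps around. This removes at most a $1/m$ fraction of the leaves, and the rest are increasing. So the expected loss under $\nu^0$ is at most $2/m$. If some $z_i=1$, the children at level $i$ are exchanged in pairs. An increasing subsequence meets at most one member of each pair. ∎

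**Theorem 4.1.** *There is an absolute constant $C$ such that, for $\alpha\ge1$ and $\log d\ge C\alpha\log(2\alpha)$, the one-way complexity of $\mathrm{DTEP}(\alpha,R)$ is $\Omega\big(\log d/(\alpha^2\log(2\alpha))\big)$ for some $R$.*

*Proof.* Set $m=1000\lceil\alpha\rceil$, $\gamma=1/(2m)$ and $N=q^n$, where $n$ is the largest integer with $2N/\gamma\le d$. Then $n=\Omega(\log d/(m\log m))$.

View $[N]$ as the leaves of a $q$-ary tree, and take $\mathcal J=[n]$. To draw from $\mu_j^b$, rearrange the child subtrees of every level-$j$ node by an independent sample from $\nu^b$, and move nothing else. Call $S$ $j$-blind if it meets at most one child of every level-$j$ node.

Lemma 4.1 gives (H1). The tree spanned by $S$ has at most $|S|$ branching nodes, which gives (H2).

The loss of $\pi$ is the average loss of the samples. By Markov's inequality, Corollary 3.1 applies with $a=100/m$ and $a'=1/2$. Its two thresholds are $R=200N/m$ and at least $0.4N>\alpha R$. The resulting bound is $n/(50m)$. ∎

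### 4.2 Approximations Close to One

Fix $k\le n$, and put $B=(1000k\cdot12^k)^2$ and $N=2(3B)^n$. The interval $[N]$ is the *block* of stage 1. A block of stage $j\le n$ consists of $B$ consecutive *groups*. Each group consists of three consecutive blocks of stage $j+1$, called children. Blocks of stage $n+1$ have two positions.

For $J\subseteq[n]$, define a random permutation of *type* $b\in\{0,1\}$ on a block of stage $j$ recursively.

- If $j=n+1$, use the identity for $b=0$ and the transposition for $b=1$.
- If $j\le n$ and $j\notin J$, apply an independent permutation of type $b$ inside every child.
- If $j\in J$, treat the groups independently. In each, choose uniform bits with $b_1\oplus b_2\oplus b_3=b$. Apply independent permutations of these types inside the three children, and reverse the order of the children.

Let $\mu_J^b$ be the law of the type-$b$ permutation of $[N]$.

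**Lemma 4.2.** *If $|J|=k$ and $\pi\sim\mu_J^b$, then with probability at least $0.99$,*

$$\big|\mathrm{lis}(\pi)/N-(3^{-k}-b\cdot12^{-k}/2)\big|\le12^{-k}/10.$$

*Proof.* Put $v_h^b=3^{-h}-b\cdot12^{-h}/2$. The *value* of a block or group is its $\mathrm{lis}$ divided by its length. We claim that a type-$b$ block of stage $j$, with $h=|J\cap[j,n]|$, satisfies

$$\mathbb E\,|\text{value}-v_h^b|\le h/\sqrt B.$$

This holds at stage $n+1$. Stages outside $J$ only average values, so they preserve it.

At a stage in $J$, the value of a group is one third of the largest value of a child. Replacing the children's values by $v_{h-1}^{b_i}$ changes it by at most $(h-1)/\sqrt B$ in expected absolute value. A triple of even parity always contains a zero, and a triple of odd parity does so with probability $3/4$. After the replacement, the $B$ group values are independent, lie in $[0,1]$, and have mean

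$$\tfrac13v_{h-1}^0-\tfrac b{12}(v_{h-1}^0-v_{h-1}^1)=v_h^b.$$

Their average deviates from this mean by at most $1/\sqrt B$ in expectation. This proves the claim, and Markov's inequality proves the lemma. ∎

For $r\in\{2,3\}$, we define when a set $S$ *$r$-spans* $J$ in a block of stage $j$.

- If $j=n+1$, the set $S$ must meet the block.
- If $j\le n$ and $j\notin J$, it must $r$-span $J$ in some child.
- If $j\in J$, it must $r$-span $J$ in at least $r$ children of one group.

Call $S$ $J$-blind if it does not 2-span $J$ in $[N]$.

**Lemma 4.3.** *With $\mathcal J=\binom{[n]}k$, this is a hiding family.*

*Proof.* We prove three statements for every block, by induction from stage $n+1$, where they are immediate.

*(a) If $U$ does not 3-span $J$ in the block, then the law of the block's permutation restricted to $U$ does not depend on its type.* For $j\notin J$, use the independence of the children. For $j\in J$, every group has a child in which $U$ does not 3-span $J$. By induction, that child's type is irrelevant. The other two types are independent uniform bits, whatever $b$ is.

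*(b) If $S\cup S'$ 3-spans $J$, then $S$ or $S'$ 2-spans $J$.* For $j\notin J$, apply induction to one child. For $j\in J$, each of three children of one group is 2-spanned by $S$ or by $S'$. One of the two sets accounts for two of them.

*(c) The number of subsets of $[j,n]$ that $S$ 2-spans in a block of stage $j$ is at most the number of elements of $S$ in the block.* Let $J'\subseteq[j+1,n]$. Spanning $J'$ requires one child in which $J'$ is spanned. Spanning $J'\cup\{j\}$ requires two. So the count for the block is at most the sum of the counts for its children.

Statements (a) and (b) give (H1), and (c) gives (H2). ∎

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For all $k\ge1$ and $d\ge2^{Ck^2}$, there is a threshold $R\ge2^{-Ck}d$ such that the one-way complexity of $\mathrm{DTEP}(1+12^{-k}/10,\,R)$ is at least*

$$\Big(\frac{\log d}{Ck^2}\Big)^k.$$

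*Proof.* Put $\gamma=12^{-k}/2000$, and take the largest $n$ with $2N/\gamma\le d$. Then $N\ge2^{-O(k)}d$ and $n=\Omega(\log d/k)$. In particular $n\ge k$ when $C$ is large.

By Lemmas 4.2 and 4.3, Corollary 3.1 applies with

$$a=1-3^{-k}+0.1\cdot12^{-k},\qquad a'=1-3^{-k}+0.4\cdot12^{-k}.$$

Its lower threshold $R$ lies in $[2N/3,N)$, and its upper threshold is $R+12^{-k}N/10$. The resulting bound is

$$\frac\gamma{25}\binom nk\ge\frac1{50000}\Big(\frac n{12k}\Big)^k.\qquad∎$$

For example, approximation $1+1/\log d$ requires $(\log d)^{\Omega(\log\log d)}$ bits.

## 5 A Matching Sketch via Iterative Refinement

**Theorem 5.1.** *For $\varepsilon\in(0,1/2)$ and $d\ge d_0(\varepsilon)$, there is a sketch of $(\log d)^{O(\log1/\varepsilon)}$ bits that estimates $\mathrm{ul}(P,Q)$ within $\pm\varepsilon d$. The constant in the exponent is absolute.*

We obtain error $O(d/M)$ for an integer $M=\Theta(1/\varepsilon)$. Put $\beta=M^3$. Let $W$ be the least power of two with $W\ge d$, and let $L=\log_2W+2$. We assume that $d$ is large, and in particular that $L\ge3\cdot4^\beta$.

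### 5.1 Reduction to a Tree

Identify each symbol with the *point* whose coordinates are its positions in $P$ and $Q$. Write $|p-q|$ for the $\ell_\infty$ distance. Two points form an *inversion* if the slope between them is negative. Two elements of $\mathbb Z^2$ are *aligned* if the slope between them lies in $[1/M,M]$. A *chain* is a set of points without inversions. The largest chain has size $\Lambda=\mathrm{LCS}(P,Q)$.

**Lemma 5.1.** *There is a set of at least $\Lambda-8d/M$ pairwise aligned points.*

*Proof.* Take a largest chain. A pair in it with $\Delta y>M\Delta x>0$ spans an interval of the $y$-axis that contains at most $\Delta x+1\le2\Delta y/M$ chain points. A minimal subfamily of these intervals with the same union covers nothing more than twice. Its total length is thus at most $2d$, so the union contains at most $4d/M$ chain points. Delete them, and do the same with the axes exchanged. ∎

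Shift all points by one uniform vector in $\{0,\dots,W-1\}^2$, and choose a uniform $\tau\in\mathbb Z_\beta$. A *cell* is a dyadic square in $[0,2W)^2$ that contains a point and has side $1$, side $2W$, or side $2^j$ with $j\equiv\tau\pmod\beta$. Under inclusion, the cells form a tree of depth less than $L$ and arity at most $4^\beta$. Let $w(u)$ be the side of a cell $u$, and let $m(u)\le w(u)$ be its number of points.

Two sibling cells are *compatible* if some integer vector in one is aligned with some integer vector in the other. Two points are compatible if the siblings that separate them are. In particular, aligned points are compatible. An inversion between compatible points is *hidden*. Define

$$H(p)=\sum_{q:\ \{p,q\}\text{ a hidden inversion}}\frac1{|p-q|}.$$

Let $G_1$ be the set of points with $H\le3/M$. Let $G_0$ be the set of points with $H\le1/M$ that lie in no cell with $m(u)<2w(u)/L^2$. For a set $G$, let $V(G)$ be the largest size of a pairwise compatible subset.

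**Lemma 5.2.** *With probability at least $0.9$, every $G$ with $G_0\subseteq G\subseteq G_1$ satisfies $|V(G)-\Lambda|=O(d/M)$.*

*Proof. Upper bound.* Let $A\subseteq G_1$ be pairwise compatible, so that all its inversions are hidden. While $A$ has an inversion, take one, $\{p,q\}$, of largest distance $r$. On an axis where $p$ and $q$ differ by $r$, consider the closed interval between them. Delete from $A$ every point whose coordinate lies in this interval.

Each deleted point forms an inversion with $p$ or $q$, at distance at most $r$. So at most $r(H(p)+H(q))\le6r/M$ points are deleted. A later interval on the same axis has length at most $r$ and has both endpoints outside this one, so the two are disjoint. The lengths therefore sum to at most $2d$. We reach a chain after at most $12d/M$ deletions.

*Lower bound.* Fix an inversion at distance $r$. Suppose it is hidden, and let $w$ be the side of the separating siblings. Then $1<w\le W$. The difference of the aligned witnesses is within $2w$ of the difference of the two points, and in one coordinate they have opposite signs. In that coordinate the witnesses differ by less than $2w$. Hence $r<2Mw+2w\le4Mw$.

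The grid of side $2^j\le W$ separates the two points with probability at most $2r/2^j$. So the inversion is hidden with probability at most

$$\sum_{2^j>r/(4M)}\frac1\beta\min\{1,2r/2^j\}=O\Big(\frac{\log M}\beta\Big)=O(M^{-2}).$$

Let $\Gamma$ be the chain of Lemma 5.1, and let $q$ be any point. The points of $\Gamma$ inverted with $q$ lie in a single quadrant at $q$. Let $p$ be the nearest of them, at distance $r$. Every other one lies strictly between $p$ and $q$ in some coordinate. There are thus fewer than $2r$ of them, and their reciprocal distances to $q$ sum to at most 2.

It follows that $\mathbb E\sum_{p\in\Gamma}H(p)=O(d/M^2)$. With probability at least $0.9$, only $O(d/M)$ points of $\Gamma$ have $H>1/M$.

Finally, $\Gamma$ meets at most $4W/w$ cells of side $w$. The cells with $m(u)<2w(u)/L^2$ therefore contain at most $8W/L=O(d/M)$ of its points. Hence $V(G)\ge|\Gamma\cap G_0|\ge\Lambda-O(d/M)$. ∎

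Now let $\mathcal T$ be obtained from the cell tree by turning some cells into leaves. Let $G$ be a set of points whose unit cells belong to $\mathcal T$. At a leaf, put $\ell=0$ if the leaf is the unit cell of a point of $G$, and $\ell=1$ otherwise. At an internal node $u$, put $\ell(u)=F_u(\ell)$, where

$$F_u(y)=\min_I\ \mathbb E_c\big[\mathbf 1_{c\notin I}+\mathbf 1_{c\in I}\,y(c)\big].$$

Here $I$ ranges over pairwise compatible sets of children, and the child $c$ is drawn with probability $m(c)/m(u)$. By induction, $\ell(\text{root})=1-V(G)/d$.

### 5.2 Reducing the Error by a Constant Factor

Call $y:\mathcal T\to[0,\infty)$ a *$\xi$-subsolution* if $y=\ell$ at the leaves and $y(u)\le F_u(y)+\xi$ elsewhere. Since $F_u$ is monotone and 1-Lipschitz in the maximum norm, this implies $y\le\ell+L\xi$.

Suppose that $y$ is a $\xi$-subsolution with $\ell-y\le\eta$ everywhere, where $0<\eta\le1$. Put $\theta=\eta/8$, and fix a tolerance $0<\zeta\le0.01$. For each internal node $u$, let $g_u$ be any number with

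$$0\le g_u-\big(F_u(y+\theta)-y(u)-\theta+\xi\big)\le2\zeta.\tag{5.1}$$

Define the affine map

$$A_u(x)=\begin{cases}\lambda+(1-\lambda)x,\quad\text{where }\lambda=\min\{1,g_u/(2\theta)\},&\text{if }g_u\ge0,\\ (1+g_u/\theta)\,x,&\text{if }g_u<0.\end{cases}$$

Let $\phi=1/2$ at the leaves, and $\phi(u)=A_u(\mathbb E_c\phi(c))$ elsewhere. Because this recursion is affine, it can be evaluated by sampling paths. Write $x^+=\max\{x,0\}$.

**Lemma 5.3.** *Each $A_u$ maps $[0,1]$ into itself. Suppose that $|\hat\phi-\phi|\le\zeta$ everywhere and $\hat\phi=1/2$ at the leaves. Then*

$$y'=y+\theta(2\hat\phi-1)^+$$

*is a $(\xi+3\zeta)$-subsolution, and $\ell-y'\le0.98\eta$ everywhere.*

*Proof.* Fix an internal node $u$ and write $g=g_u$. Define $\Psi(z)=F_u(y+z)-y(u)+\xi_u$. By (5.1), we can choose $\xi_u\in[\xi,\xi+2\zeta]$ so that $\Psi(\theta)=\theta+g$. The map $\Psi$ is monotone, and $\Psi(0)\ge0$.

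Let $I$ attain the minimum in $F_u(y+\theta)$, and put $\kappa=\Pr[c\notin I]$. The definition of $F_u$ gives

$$\Psi(z)\le\theta+g+\mathbb E_c[\mathbf 1_I\,(z-\theta)]\quad\text{for all }z,\tag{5.2}$$

$$\Psi(z)\ge g+\mathbb E_cz\quad\text{for all }z\le\theta.\tag{5.3}$$

Taking $z=0$ in (5.2) yields $g\ge-\theta\kappa$. So $A_u$ preserves $[0,1]$.

From now on let $z=\theta(2\phi-1)\le\theta$, and write $\bar\phi=\mathbb E_c\phi$. The functions $y'$ and $y+z^+$ differ by at most $\eta\zeta/4$, and both equal $\ell$ at the leaves.

*The subsolution property.* If $g\ge0$, then $z(u)-\mathbb E_cz=2\theta\lambda(1-\bar\phi)\le g$. If $g<0$ and $\bar\phi\ge1/2$, then $z(u)-\mathbb E_cz=2g\bar\phi\le g$. In the remaining case $z(u)<0$. Using (5.3) and $\Psi(0)\ge0$, we get in all cases

$$z^+(u)\le\max\{0,\ g+\mathbb E_cz^+\}\le\Psi(z^+).$$

Thus $y+z^+$ is a $(\xi+2\zeta)$-subsolution, and $y'$ is a $(\xi+3\zeta)$-subsolution.

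*The error.* Put $e=\ell-y$ and $v=(e-\theta)^+/\eta\in[0,7/8]$. Since $e(u)\le\Psi(e)$, inequality (5.2) gives

$$v(u)\le\big(g/\eta+\mathbb E_c[\mathbf 1_Iv]\big)^+.\tag{5.4}$$

We show by induction that $\phi\ge\frac45v^2$. At the leaves, $v=0$.

If $g<0$, then (5.4) and Cauchy–Schwarz give $v(u)^2\le(1-\kappa)\mathbb E_cv^2$. Also $\phi(u)\ge(1-\kappa)\bar\phi$, so the claim follows.

If $g\ge2\theta$, then $\phi(u)=1$ and the claim is trivial.

Otherwise $\lambda=4g/\eta$. Write $\bar v=\mathbb E_cv$. By (5.4), $v(u)\le\bar v+\lambda/4$. Since $v(u)+\bar v\le7/4$, we get $v(u)^2\le\bar v^2+7\lambda/16$. Therefore

$$\phi(u)\ge\lambda+(1-\lambda)\tfrac45\bar v^2\ge\tfrac45\bar v^2+\tfrac{31}{80}\lambda\ge\tfrac45v(u)^2,$$

which completes the induction.

We now have $z\ge\eta(v^2/5-1/8)$ and $e\le\eta(v+1/8)$. Hence

$$e-z^+\le\eta\big(\tfrac14+v-\tfrac15v^2\big)\le\tfrac{311}{320}\eta,$$

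because the middle expression is largest at $v=7/8$. Adding $\eta\zeta/4$ keeps the bound below $0.98\eta$. ∎

### 5.3 The Protocol

*Proof of Theorem 5.1.* Let $h=O(\log M)$ be the least integer with $0.98^h\le1/M$. Put $\zeta=L^{-3}$ and $T=L^{12}$. The public coins specify the shift, $\tau$, and independent sets of symbols $Z_{i,w}$, for $0\le i\le h$ and all powers of two $w\le2W$. Each symbol belongs to $Z_{i,w}$ independently with probability $\min\{1,T/w\}$.

We first define an estimator, and then show that short messages determine it. Each estimate below is exact if $w\le T$. Otherwise it fails with probability $e^{-\Omega(L^2)}$, by Chernoff–Hoeffding bounds. There are $dL^{O(1)}$ estimates, so all of them succeed with probability $1-o(1)$.

*The tree.* Estimate $m(u)$ within $w(u)/(2L^2)$ by counting $u\cap Z_{0,w(u)}$. Starting at the root, give a cell of side greater than 1 its children exactly when its estimate is at least $1.5\,w(u)/L^2$. This defines $\mathcal T$.

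An internal node has $m(u)\ge w(u)/L^2$. So each sample $u\cap Z_{i,w(u)}$ either contains all points of $u$ or has expected size at least $L^{10}$. The sample with $i=0$ gives each child's probability within $L^{-4}$. It thus gives the distribution of $c$ within total variation distance $\zeta/3$. Let $\hat F_u$ be $F_u$ with this empirical distribution. Then $|\hat F_u-F_u|\le\zeta$ on arguments with values in $[0,3]$, and $\hat F_u$ involves only children that contain a sampled point.

*The leaves.* Use $Z_{0,w}$ to estimate, within $L^{-2}$, the part of $H(p)$ that comes from $w/2<|p-q|\le w$. This part is at most 4, and for $w>T$ each reweighted term is at most $2/T$, so the Chernoff bound applies. Summing over $w$ gives $H(p)$ within $1/L\le1/M$.

Let $G$ consist of the points whose unit cells lie in $\mathcal T$ and whose estimate is at most $2/M$. Then $G_0\subseteq G\subseteq G_1$.

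*The rounds.* Let $y_0$ equal $\ell$ at the leaves and $0$ elsewhere. It is a 0-subsolution with $\ell-y_0\le1$. In round $i=1,\dots,h$, we obtain $y_i$ from Lemma 5.3, using $y=y_{i-1}$, $\eta=0.98^{i-1}$, $\xi=3(i-1)\zeta$ and

$$g_u=\hat F_u(y+\theta)-y(u)-\theta+\xi+\zeta.$$

Since $0\le y\le1+L\xi\le2$, this choice satisfies (5.1).

For a point $p\in u$, let $u=u_0,\dots,u_r$ be the path in $\mathcal T$ to the leaf that contains $p$. The maps $A_v$ are affine, so $\phi(u)$ is the average over $p\in u$ of

$$(A_{u_0}\circ\cdots\circ A_{u_{r-1}})(1/2)\in[0,1].$$

For internal $u$, let $\hat\phi(u)$ be the same average over $u\cap Z_{i,w(u)}$. This sample is independent of the quantities being averaged, so it achieves error at most $\zeta$.

After $h$ rounds, $|y_h-\ell|\le\max\{0.98^h,3hL\zeta\}\le1/M$. By Lemma 5.2, $d\cdot y_h(\text{root})$ is within $O(d/M)$ of $\mathrm{ul}(P,Q)$ with probability at least $0.9-o(1)$.

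*The messages.* A *step* leads from $p$ to $q$ if $q\in Z_{i,w}$ and $|p-q|\le w$ for some $i,w$. We claim that, for any point $p\in u$, the coins and the points within $2i+1$ steps of $p$ determine $y_i(u)$.

For $i=0$, one step gives the estimates of $m(u)$ and $H(p)$. For $i>0$, one step reaches every point $p'$ used in $\hat\phi(u)$. A second step reaches the samples of all cells on the path of $p'$. These samples determine the path and its maps $\hat F_v$. We then hold a point in every cell whose value $y_{i-1}$ is needed, and the claim follows by induction.

Alice sends the name and position of every symbol within $2h+1$ steps of symbol 1, measuring distances in $P$ only. Bob does the same in $Q$. A step in the plane is a step for both players, so the referee can compute $y_h(\text{root})$.

With probability $1-o(1)$, at most $L^{15}$ steps leave any symbol, for either player. The players abort otherwise. Each message therefore has $L^{O(h)}$ bits. ∎

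**Corollary 5.1.** *For every sufficiently small $\varepsilon>0$ and all $d\ge d_0(\varepsilon)$, the sketching and one-way complexities of estimating the Ulam distance within $\pm\varepsilon d$ are both $(\log d)^{\Theta(\log1/\varepsilon)}$.*

*Proof.* Theorem 5.1 is the upper bound. The two cases in Theorem 4.2 differ by at least $2^{-O(k)}d$. An estimate within $\pm\varepsilon d$ therefore separates them for some $k=\Omega(\log1/\varepsilon)$. ∎

## A Allowing Substitutions

Let $\mathrm{ed}$ be edit distance with unit-cost insertions, deletions and substitutions. On permutations, $\mathrm{ul}\le\mathrm{ed}\le2\,\mathrm{ul}$, so Theorem 4.1 carries over directly.

**Proposition A.1.** *Theorem 4.2 holds for $\mathrm{ed}$ on permutations, with approximation $1+2^{-Ck}$ and a larger absolute constant $C$.*

*Proof.* Form $P^*$ from $P$ by inserting $M-1$ filler symbols after each symbol and $d$ more at each end, all distinct. Its length is $K=(M+2)d$. Let $\bar P,\bar Q$ be copies of $P,Q$ over a new alphabet, and form $\bar Q^*$ with the same fillers. For a fixed string $E$ of more than $2K$ new symbols, put

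$$P'=P^*E\bar P,\qquad Q'=QE\bar Q^*.$$

These are permutations of one alphabet, at edit distance at most $2K$. An optimal alignment must therefore match some symbol of $E$. Splitting there and removing common prefixes and suffixes gives

$$\mathrm{ed}(P',Q')=\mathrm{ed}(P^*,Q)+\mathrm{ed}(\bar P,\bar Q^*).$$

Each term is at least $K-\Lambda$. For an upper bound, match the aligned chain of Lemma 5.1. Every gap in the padded string is at least as long as the corresponding gap in the other string. So each term is at most $K-\Lambda+8d/M$. Hence

$$0\le\mathrm{ed}(P',Q')-2(K-d)-2\,\mathrm{ul}(P,Q)\le16d/M.$$

A suitable $M=2^{O(k)}$ preserves a gap of $2^{-O(k)}d$ between the two cases of Theorem 4.2. The length grows by a factor $2^{O(k)}$, and intermediate lengths are reached by extending $E$. ∎
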